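\documentclass[compsoc,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Worst-Case Connectivity Under Site Percolation\\ in $(n,d,\lambda)$-Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Bahmani, Romberg, and Tetali proved that an $(n,d,\lambda)$-graph stays
connected with high probability if its vertices survive independently with
probability $p\ge1-C_1n^{-C_2/d}$, where $C_2=81^2(1-\mu)^{-4}$ and
$\mu=\lambda/d$. For every fixed $\mu\in(0,1)$ we show that the infimum of
the valid exponents $C_2$ is $1/\tau(\mu)$ for an explicit function $\tau$.
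It equals $\frac12\bigl(1-\mu+\sqrt{(1-\mu)(1+3\mu)}\bigr)$ for
$\mu\le\frac89$ and is asymptotic to $4(1-\mu)$ as $\mu\to1$. Below this
exponent we construct counterexamples of every large degree. Above it one can
take $C_1=1$, and the surviving graph has algebraic connectivity
$\Omega(pd)$, however $d$ grows with $n$. We also find the worst-case limit
law for small $\mu$. If $n/d\to\infty$, $\mu^2\log(n/d)\to\kappa<\infty$,
$p\ge1/d$, and the expected number of isolated survivors tends to
$\nu\in(0,\infty)$, then the least possible limit of the probability of
connectivity is $e^{-\nu\Phi(\kappa)}$, with $\Phi$ given by a variational
formula. The Erd\H{o}s--R\'enyi law $e^{-\nu}$ holds for all such sequences
if and only if $\kappa=0$.
\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{L}{et} $G$ be a simple $d$-regular graph on $n$ vertices, and
let each vertex survive independently with probability $p$. This is
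\emph{site percolation}, and we write $G_p$ for the subgraph induced by the
survivors. We ask how large $p$ must be for $G_p$ to be connected or, more
strongly, to have large \emph{algebraic connectivity} $a(G_p)$, the second
smallest eigenvalue of its Laplacian. All we assume is that $G$ is an
\emph{$(n,d,\lambda)$-graph}: apart from the largest one, its adjacency
eigenvalues lie in $[-\lambda,\lambda]$. We put $\mu=\lambda/d$.

From a matrix concentration inequality, Bahmani, Romberg, and Tetali
\cite[Corollary 3]{BRT} deduced that $G_p$ is connected with probability at
least $1-\varepsilon$ when
\begin{equation}\label{eq:BRT}
p\ge1-C_1\Bigl(\frac{4n}{\varepsilon}\Bigr)^{-C_2/d},\qquad
C_1=e^{-8(3-\mu)^2/(1-\mu)^2},\qquad C_2=\frac{81^2}{(1-\mu)^4}.
\end{equation}
They point out that these constants are not optimal. The obvious obstruction,
an isolated survivor, shows only that $C_2$ cannot be less than $1$.

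In this paper we determine how far \eqref{eq:BRT} can be improved.
Theorem~\ref{thm:main} gives a construction and a matching bound. Together
they place the worst-case threshold, for fixed $\mu$ and $d,n/d\to\infty$, at
\[
\log\frac1{1-p}=\frac{1+o(1)}{\tau(\mu)}\cdot\frac{\log(n/d)}{d},
\]
where $\tau$ is defined in \eqref{eq:tau}. If connectivity is required with
high probability as $n\to\infty$, the infimum of the valid $C_2$ is therefore
$1/\tau(\mu)$ (Corollary~\ref{cor:C2}). At $\mu=\frac12$ this is $\sqrt5-1$,
where \eqref{eq:BRT} has $104976$. The theorem also reaches survival
probabilities of order $\log(n/d)/d$, while \eqref{eq:BRT} always needs
$p\ge1-e^{-72}$.

Since $\tau(\mu)\to1$ as $\mu\to0$, one may expect that for small $\mu$ only
isolated vertices matter, as in the random graph \cite{ER}.
Theorem~\ref{thm:window} shows that, for $n/d\to\infty$, the spectrum forces
the Erd\H{o}s--R\'enyi limit law precisely when $\mu=o(1/\sqrt{\log(n/d)})$.
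It also gives the exact worst-case law when $\mu^2\log(n/d)$ has a finite
limit.

\subsection{Related work}

For fixed $d$ and $1-p=n^{-\alpha}$, random regular graphs are treated in
\cite{GHW} and general expanders in \cite{BSK}. By
\cite[Proposition 3.5]{BSK}, any $\alpha>1/d$ suffices for locally sparse
graphs with $\lambda\le2\sqrt{d-1}+\frac1{40}$. Without these assumptions,
Theorem 1.2 and Proposition 3.3 of \cite{BSK} can be combined to give any
$C_2>1/(1-\mu^2)$, again for fixed $d$. As $\mu\to1$ this is twice the
optimal value. The giant component, which appears much earlier than
connectivity, is studied in \cite{Kri,DK}.

For large degrees, it is shown in \cite{CGGHK} that a $k$-connected graph
stays connected once $p^2k$ is a large multiple of $\log n$. Vertex expansion
of nearly regular graphs is preserved under a similar condition \cite{CHS}.
Random induced subgraphs also inherit spectral pseudorandomness under
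suitable hypotheses \cite{FHMV,DLKM}. These results do not identify the
constant in the threshold. The deterministic relation between eigenvalues and
vertex cuts is studied in \cite{KS,ABMOZ,OS}, and our
Lemma~\ref{lem:frontier} uses the quotient-matrix method common in that area.
Exact cuts are not enough for us, because for small $p$ a set can be cut off
even though many edges bypass its approximate boundary.

We borrow three further ideas. Planting a small graph in an expander goes
back at least to \cite{Kah}. Encoding a large set by a few of its vertices
comes from the container method of \cite{Sap}. Finally,
Proposition~\ref{prop:AB} is a weighted form of the Alon--Boppana bound
\cite{Nil}, proved by the usual count of tree-like walks.

\subsection{Future directions}

Above the threshold we find the order of $a(G_p)$ but not its worst-case
constant. We also do not treat the edge weights and unequal survival
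probabilities allowed in \cite[Theorem 1]{BRT}. It would be interesting to
extend Theorem~\ref{thm:window} to $\mu^2\log(n/d)\to\infty$, and to solve
the variational problem \eqref{eq:Phi} for $\kappa>2$.

\section{Problem Setup}

Throughout, $d\ge2$ and $0<p<1$. The graph $G$ has vertex set $V$ and
adjacency matrix $A$, and $R$ is the set of survivors. If $|R|\le1$ we set
$a(G_p)=0$ and regard $G_p$ as disconnected. We write
\[
q=1-p,\qquad \ell=d\log(1/q),\qquad \Delta=pd,
\]
so that $q^d=e^{-\ell}$ and $\Delta\le\ell$. Let $\Gamma(v)$ be the
neighborhood of $v$, let $\Gamma(F)=\bigcup_{v\in F}\Gamma(v)$, and let
$e(S,T)=\one_S^{\mathsf T}A\one_T$. The \emph{$\eta$-frontier} of
$U\subseteq V$ is
\[
\partial_\eta U=\{v\in U:\ |\Gamma(v)\setminus U|\ge\eta d\}.
\]

To motivate the exponent, take a clique on about $(1-x)d$ vertices, each of
which sends its other $xd$ edges into a common set of $td$ vertices. Deleting
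that set cuts off the clique. In a simple graph we need $t\ge x$. The largest
eigenvalue of this configuration is about $d$ times that of
$\left(\begin{smallmatrix}1-x&x\\x(1-x)/t&0\end{smallmatrix}\right)$.
Requiring it to be at most $\mu d$ and minimizing $t$ leads to
\begin{equation}\label{eq:tau}
\tau(\mu)=\min_{1-\mu<x\le1}\ \max\Bigl\{x,\ \frac{x^2(1-x)}{\mu(x-1+\mu)}\Bigr\}.
\end{equation}
Taking $x$ slightly below $1$ shows that $1-\mu<\tau(\mu)<1$. The formulas in
the abstract are verified in Proposition~\ref{prop:formulas}.

\section{Main Results}

\begin{thm}\label{thm:main}
Let $\mu\in(0,1)$, $\tau=\tau(\mu)$, and $\epsilon>0$. There are $c,C>0$,
depending only on $\mu$ and $\epsilon$, such that the following hold.
\begin{enumerate}
\item[(i)] If $d\ge C$, $n\ge Cd$, and $nd$ is even, then there is an
$(n,d,\mu d)$-graph for which
\[
\P(G_p\text{ is connected})\le\exp\Bigl(-c\,\frac nd\,q^{(\tau+\epsilon)d}\Bigr)
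\qquad\text{for all }p\ge1/d.
\]
\item[(ii)] For every $(n,d,\mu d)$-graph and every $p$,
\[
\P\bigl(a(G_p)<c\,pd\bigr)\le C\,\frac nd\,q^{\min\{(\tau-\epsilon)d,\ cn\}}.
\]
\end{enumerate}
\end{thm}

The term $cn$ in (ii) matters only when $n/d$ is bounded.

\begin{cor}\label{cor:C2}
Fix $\mu\in(0,1)$ and $C_2>0$. If $C_2>1/\tau(\mu)$ and $p\ge1-n^{-C_2/d}$,
then $a(G_p)=\Omega(pd)$ with probability $1-o(1)$ as $n\to\infty$, uniformly
over $d$ and all $(n,d,\mu d)$-graphs. If $C_2<1/\tau(\mu)$, then for every
$C_1>0$ and every large fixed $d$ there are $(n,d,\mu d)$-graphs, with
$n\to\infty$, for which $G_p$ is disconnected with probability $1-o(1)$ at
$p=1-C_1n^{-C_2/d}$.
\end{cor}
\begin{IEEEproof}
In the first case choose $\epsilon$ with $C_2(\tau-\epsilon)>1$. The bound in
(ii) is at most $Cn^{1-C_2(\tau-\epsilon)}$ if $cn\ge(\tau-\epsilon)d$, and at
most $(C/c)n^{-cC_2}$ otherwise. In the second case choose $\epsilon$ with
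$C_2(\tau+\epsilon)<1$. Then $nq^{(\tau+\epsilon)d}\to\infty$, and (i)
applies.
\end{IEEEproof}

For small $\mu$ a finer obstruction appears. Let $\phi(t)=(e^t-1)/t$, with
$\phi(0)=1$. A clique of $s$ vertices with a common closed neighborhood has a
survivor and is cut off with probability $(1-q^s)q^{d+1-s}$. For small $p$
this is about $\phi(ps)$ times the expected number of isolated survivors
among $s$ vertices. The next definition describes which distributions of such
clique sizes, measured in units of $\lambda^2/d$, the spectrum permits.

\begin{defn}
A random variable $X\ge0$ is \emph{admissible} if there is $m\ge1$ such that
$mX<1$ almost surely and $\E(1-mX)^{-1}\le m$. For $\kappa\ge0$ let
\begin{equation}\label{eq:Phi}
\Phi(\kappa)=\sup\{\E\,\phi(\kappa X):\ X\text{ admissible}\}.
\end{equation}
\end{defn}

\begin{thm}\label{thm:window}
Let $\kappa\in[0,\infty)$ and $\nu\in(0,\infty)$. Every sequence of
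$(n,d,\lambda)$-graphs and probabilities $p\ge1/d$ with
\begin{equation}\label{eq:regime}
n/d\to\infty,\qquad(\lambda/d)^2\log(n/d)\to\kappa,\qquad npq^d\to\nu
\end{equation}
satisfies
\[
\liminf\P(G_p\text{ is connected})\ge e^{-\nu\Phi(\kappa)}.
\]
If $\kappa>0$, the probability tends to $e^{-\nu\Phi(\kappa)}$ along some
such sequence. If $\kappa=0$, it tends to $e^{-\nu}$ along every such
sequence.
\end{thm}

The constant $X=\frac14$ is admissible with $m=2$, and admissible variables
are less than $1$. Hence $\phi(\kappa/4)\le\Phi(\kappa)\le\phi(\kappa)$, and
the law $e^{-\nu}$ can fail for every $\kappa>0$. By
Proposition~\ref{prop:formulas}, $\Phi(\kappa)=4(e^{\kappa/4}-1)/\kappa$ for
$0<\kappa\le2$, whereas $\log\Phi(\kappa)\sim\kappa$ as $\kappa\to\infty$.
Thus cliques of equal size are extremal for small $\kappa$ but not for large
$\kappa$.

\section{Proof of Theorem \ref{thm:main}}

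The standard results needed in this section and the next are stated in
Appendix~\ref{apx}.

\subsection{The construction}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(i)]
We may assume $\tau+\epsilon\le1$. Let $x$ attain the minimum in
\eqref{eq:tau}, so that $x\le\tau<1$, and set
\[
s=\lceil(1-x)d\rceil,\qquad b=d+1-s,\qquad
k=\lfloor(\tau+\epsilon)d\rfloor,\qquad r=\lceil sb/k\rceil.
\]
For large $d$ we have $b\le k$. Let $H$ consist of a clique
$v_0,\dots,v_{s-1}$ and $k$ pairwise non-adjacent \emph{terminals}, indexed
modulo $k$, with $v_i$ joined to the terminals $ib,\dots,ib+b-1$. Clique
vertices have degree $d$, and terminals have degree at most $r\le d$.

Let $\theta>0$ solve $\theta(\theta-s+1)=br$. The positive vector $f$ equal
to $\theta$ on the clique and to $r$ on the terminals satisfies
$A_Hf\le\theta f$, so $\|A_H\|\le\theta$. As $d\to\infty$, the ratio
$\theta/d$ tends to the positive solution $\mu'$ of
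\[
\mu'(\mu'-1+x)=\frac{x^2(1-x)}{\tau+\epsilon}.
\]
The right-hand side is less than $\mu(\mu-1+x)$, so $\mu'<\mu$.

Fix a small $\gamma\le\frac1{16}$. Put $m=\lfloor\gamma n/d\rfloor$ and
$N=n-2m(s+k)\ge n/2$. Since $Nd$ is even, Theorem~\ref{thm:random}(a)
provides an $(N,d,K\sqrt d)$-graph $G_0$. Add $m$ pairs of disjoint copies of
$H$. For each pair and each terminal $w$ of $H$, with copies $w_1,w_2$,
choose a matching of $d-\deg_H(w)$ edges of $G_0$. Replace each edge $u_1u_2$
of this matching by $u_1w_1$ and $u_2w_2$. If the matchings are
edge-disjoint, the result $G$ is a simple $d$-regular graph on $n$ vertices.

We choose these edges greedily, never using a vertex that already lies in
$J=\lceil16\gamma d\rceil$ chosen edges. At most $mkd\le\gamma nd$ edges are
needed, so at most $n/8\le N/4$ vertices reach this limit. At each step the
edges excluded by the limit, by the current matching, or by earlier use
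number at most $Nd/4+2d^2+\gamma nd$. This is less than $Nd/2$ when $N>16d$,
so the procedure succeeds.

The deleted edges form a graph of spectral norm at most $J$. The added edges
form a bipartite graph of norm at most $\sqrt{dJ}$. By Weyl's inequality, all
eigenvalues of $G$ other than the largest have magnitude at most
\[
\max\{\theta,K\sqrt d\}+J+\sqrt{dJ}.
\]
This is at most $\mu d$ if $\gamma$ is small and $d$ is large.

Assign disjoint sets of $d$ vertices of $G_0$ to the $2m$ copies of $H$. If
some copy loses all its terminals, while its clique and its assigned set both
have a survivor, then $G_p$ is disconnected. These $2m$ events are
independent. For $p\ge1/d$ each has probability
\[
q^k(1-q^s)(1-q^d)\ge(1-e^{x-1})(1-e^{-1})\,q^{(\tau+\epsilon)d}.
\]
Since $2m\ge\gamma n/d$ when $n/d$ is large, (i) follows.
\end{IEEEproof}

\subsection{The matching bound}

We first show that no approximate cut is much smaller than the set of
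terminals.

\begin{lem}\label{lem:frontier}
Given $\mu\in(0,1)$ and $\epsilon>0$, there is $\eta\in(0,\frac18]$ with the
following property. In an $(n,d,\mu d)$-graph, every $U$ with
$d\le|U|\le3n/4$ has $|\partial_\eta U|\ge\eta|U|$. If $n\ge d/\eta$, then
also $|\partial_\eta U|\ge(\tau-\epsilon)d$.
\end{lem}
\begin{IEEEproof}
Let $\eta\le(1-\mu)/8$, $T=\partial_\eta U$, and $S=U\setminus T$. By
Lemma~\ref{lem:standard}(a),
\[
(1-\mu)d|U|/4\le e(U,V\setminus U)\le d|T|+\eta d|U|.
\]
Hence $|T|\ge(1-\mu)|U|/8$, which gives the first claim.

Suppose the second claim fails along a sequence with $\eta\to0$. Write
$|T|=td$, $|S|=sd$, $e(S,T)=xd|S|$, and $e(S,S)=ud|S|$. Then
$(1-\mu)/8\le t<\tau-\epsilon$, $s\ge1-t\ge\epsilon$, and
$|U|\le8d/(1-\mu)=o(n)$. Simplicity gives $x\le t$ and $u\le s$, and the
definition of $T$ gives $1-\eta\le u+x\le1$. Pass to a subsequence on which
$s,t,u,x$ converge, and use the same letters for the limits.

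The matrix $\mu I-A/d+\one\one^{\mathsf T}/n$ is positive semidefinite.
Compressing it to the normalized indicators of $S$ and $T$, and using
$e(T,T)\ge0$, we obtain in the limit
\[
\begin{pmatrix}x-1+\mu&-x\sqrt{s/t}\\-x\sqrt{s/t}&\mu\end{pmatrix}\succeq0.
\]
So $x\ge1-\mu>0$ and $\mu(x-1+\mu)\ge x^2s/t>0$. Together with $s\ge1-x$ and
$t\ge x$, this gives $t\ge\tau$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(ii)]
We assume $\epsilon<\min\{10^{-3},\tau/3\}$ and prove the bound with
$3\epsilon$ in place of $\epsilon$. Take $\eta$ from
Lemma~\ref{lem:frontier}. Let $t_0=\tau-\epsilon$ if $n\ge d/\eta$, and
$t_0=\eta$ otherwise. With $h$ as in Lemma~\ref{lem:binomial}, choose
$\beta\in(0,1)$ such that $h(\beta)\ge1-\epsilon$, and put
\[
\gamma=\beta^2\eta^2/112,\qquad\sigma=\beta\eta^2/308.
\]
By enlarging $C$ we may assume that $\ell$ exceeds any given constant. In
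particular $\Delta=d(1-e^{-\ell/d})\ge1$ and
$4e\ell\le e^{\epsilon\sigma\ell}$.

\emph{Step 1: three likely events.} Call a vertex \emph{heavy} if it has at
least $7\Delta$ surviving neighbors. Say that $F$ \emph{generates} $W$ if $W$
equals $\Gamma(F_0)$ or $\partial_\eta\Gamma(F_0)$ for some $F_0\subseteq F$.
Consider the following events.
\begin{enumerate}
\item[(E1)] $0<|R|\le1.1pn$.
\item[(E2)] No survivor is heavy or has more than $d/4$ heavy neighbors.
\item[(E3)] Whenever a connected set $F\subseteq R$ generates a set $W$ with
$|W|\ge\max\{t_0d,\sigma d|F|\}$, we have $|W\cap R|>\beta p|W|$. If also
$|W|\ge3n/4$, we have $|W\cap R|>0.9p|W|$.
\end{enumerate}
The upper bound in (E1) can fail only if $p<10/11$, and then
$\log(1/q)\le3p$. By Chernoff's inequality, (E1) fails with probability at
most $q^n+q^{n/900}$.

Conditionally on the survival of $v$, any given vertex is heavy with
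probability at most $\P(\mathrm{Bin}(d,p)\ge6\Delta)$. This is zero if
$p>1/6$, and at most $2^{-6\Delta}\le e^{-\ell}$ otherwise. By Markov's
inequality and a union bound, (E2) fails with probability at most
$5npe^{-\ell}\le5(n/d)\ell e^{-\ell}$.

For fixed $F$ and $W$, conditioning on $F\subseteq R$ can only increase
$|W\cap R|$. Lemma~\ref{lem:binomial} therefore gives
\[
\P(F\subseteq R,\ |W\cap R|\le\beta p|W|)\le p^{|F|}q^{h(\beta)|W|}.
\]
A set of size $j$ generates at most $2^{j+1}$ sets, and
$(2e\ell)^j\le2^{-j}q^{-\epsilon\sigma dj}$. By Lemma~\ref{lem:standard}(c),
the first part of (E3) fails with probability at most
\[
\frac nd\sum_{j\ge1}(2e\ell)^jq^{(1-\epsilon)\max\{t_0d,\,\sigma dj\}}
\le\frac nd\,q^{(1-2\epsilon)t_0d}.
\]
As $h(0.9)>0.005$, the same computation bounds the failure probability of the
second part by $(n/d)q^{0.003n}$. Since
$t_0d\ge\min\{(\tau-\epsilon)d,\eta^2n\}$ and $\tau<1$, the sum of all these
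bounds has the required form.

Now assume (E1)--(E3). Applying (E3) to $F=\{v\}$ and $W=\Gamma(v)$ shows
that all degrees in $G_p$ exceed $\beta\Delta$. By (E2) they are less than
$7\Delta$. We claim that
\begin{equation}\label{eq:iso}
e(S,R\setminus S)>\gamma^2\Delta|S|\qquad
\text{whenever }S\subseteq R\text{ and }0<|S|\le|R|/2.
\end{equation}
By Lemma~\ref{lem:standard}(d) this gives $a(G_p)\ge\gamma^4\Delta/14$, as
required. Suppose that $S$ is an inclusion-minimal set violating
\eqref{eq:iso}, and put $M=|S|/p$.

\emph{Step 2: encoding $S$ by a small connected set.} By minimality $G[S]$ is
connected, and $|S|\ge2$ because $\gamma^2<\beta$. For $v\in S$, the set
$S\setminus\{v\}$ satisfies \eqref{eq:iso}, so
$e(v,S)>e(v,R\setminus S)-\gamma^2\Delta$. Hence $G[S]$ has minimum degree at
least $\beta\Delta/4$. In particular $M\ge\beta d/4$.

Call $v\in S$ \emph{inner} if $e(v,R\setminus S)\le\gamma\Delta$. All but at
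most $\gamma|S|$ vertices of $S$ are inner. Start from $F_0=\emptyset$ and
write $U=\Gamma(F_0)$. As long as $|U|<\min\{2M/\beta,3n/4\}$ and some inner
vertex has at least $\eta d$ neighbors outside $U$, add such a vertex to
$F_0$. At least one step is taken, so at the end $|U|\ge d$ and
\[
|F_0|\le\frac{2M}{\beta\eta d}+1\le\frac{3M}{\beta\eta d}.
\]
The number of survivors in $U$ that are not inner vertices of $S$ is at most
\begin{equation}\label{eq:few}
\gamma|S|+\gamma\Delta|F_0|\le\frac{4\gamma}{\beta\eta}|S|=\frac{\beta\eta}{28}\,pM.
\end{equation}

Let $P\subseteq S$ be a maximal set with pairwise distances at least $3$ in
$G[S]$. Its members have disjoint neighborhoods in $G[S]$, so
$|P|\le4M/(\beta d)$. Every vertex of $S$ is within distance $2$ of $P$.
Therefore $P$ can be made connected by $|P|-1$ paths of length at most $5$,
and each vertex of $F_0$ can then be attached by a path of length at most
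$2$. This gives a connected set $F$ with $F_0\subseteq F\subseteq S$ and
\[
|F|\le5|P|+2|F_0|\le\frac{11M}{\beta\eta d},\qquad\text{so that}\qquad
\sigma d|F|\le\frac{\eta M}{28}.
\]

\emph{Step 3: contradicting (E3).} By \eqref{eq:few}, $|U\cap R|\le1.2pM$. If
$|U|\ge2M/\beta$, then $W=U$ violates the first part of (E3). If
$|U|\ge3n/4$, then $W=U$ violates the second part, because $M\le0.55n$ by
(E1).

Otherwise every inner vertex has fewer than $\eta d$ neighbors outside $U$.
By (E2), each has at least $d/2$ neighbors in $U$ that are not heavy.
Counting these edges gives $|S|d/4\le7\Delta|U|$, that is, $|U|\ge M/28$. By
Lemma~\ref{lem:frontier}, the set $W=\partial_\eta U$ has
$|W|\ge\max\{t_0d,\eta M/28\}$. It contains no inner vertex, so
\eqref{eq:few} gives $|W\cap R|\le\beta p|W|$. This again contradicts (E3),
and \eqref{eq:iso} follows.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:window}}

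Under \eqref{eq:regime} we have $(n/d)\Delta e^{-\ell}\to\nu$ with
$1\le\Delta\le\ell$. Hence
\[
\ell\sim\log(n/d)\to\infty,\qquad\mu^2\ell\to\kappa,\qquad(n/d)e^{-\ell}=O(1).
\]
In this section distances and diameters refer to the pseudometric
$\varrho(v,w)=|\Gamma(v)\setminus\Gamma(w)|/d$. Lemma~\ref{lem:standard}(b),
applied to $U=\Gamma(v)$, gives
\begin{equation}\label{eq:ball}
|\{w:\varrho(v,w)<1/6\}|\le36\mu^2d.
\end{equation}

\subsection{The constraint imposed by the spectrum}

\begin{prop}\label{prop:AB}
Assume \eqref{eq:regime} with $\kappa>0$. Let $V$ be partitioned into blocks
whose diameters tend to $0$ uniformly. Suppose that the size of the block of
a uniformly random vertex, divided by $\mu^2d$, converges in law to $X$. Then
$zX$ is admissible for every $z\in(0,1)$.
\end{prop}
\begin{IEEEproof}
Let the blocks be $V_i$, with sizes $n_i=x_i\mu^2d$. By \eqref{eq:ball},
$x_i\le36$. Put $\pi_i=n_i/n$, $e_{ij}=e(V_i,V_j)$, and
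\[
Q_{ij}=\frac{e_{ij}}{\lambda\sqrt{n_in_j}},\qquad
P_{ij}=\frac{e_{ij}}{dn_i},\qquad\omega_{ij}=\frac{e_{ij}}{n_in_j}\le1.
\]
Then $0\le Q_{ij}\le36\mu=o(1)$ and $Q_{ij}^2=x_iP_{ij}\omega_{ij}$. The
matrix $Q$ is a compression of $A/\lambda$. It has the unit eigenvector
$(\sqrt{\pi_i})_i$ with eigenvalue $1/\mu$, and its other eigenvalues lie in
$[-1,1]$. Since $\pi_i\le d/n$ and $\mu^{-2}=O(\log(n/d))$, for each fixed
$k$ we have, uniformly in $i$,
\begin{equation}\label{eq:walks}
(Q^{2k})_{ii}\le1+\mu^{-2k}\pi_i=1+o(1).
\end{equation}

Take a uniformly random ordered edge $(v,w)$, and replace $v$ by a uniformly
random vertex $v'$ of its block. The vertex $v'$ is uniform on $V$, and the
uniform laws on $\Gamma(v)$ and $\Gamma(v')$ differ by $\varrho(v,v')=o(1)$
in total variation. So $(v',w)$ is within $o(1)$ of a uniform ordered edge.
The same remains true after resampling $w$. The final pair is an edge with
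probability $\sum_{i,j}\pi_iP_{ij}\omega_{ij}$, so this sum is $1-o(1)$.
Moreover, $P$ is a stochastic matrix, reversible with respect to $\pi$, whose
non-trivial eigenvalues lie in $[-\mu,\mu]$. For uniformly bounded vectors
$f$, these two facts give
\begin{equation}\label{eq:meanfield}
\sum_jQ_{ij}^2f_j=x_i\sum_j\pi_jf_j+o(1)\qquad\text{in }L^1(\pi).
\end{equation}

Consider rooted plane trees with $k$ edges whose vertices are labeled by
blocks, the root having label $i$. Give an edge with labels $j,j'$ the weight
$Q_{jj'}^2$, and let $t_k(i)$ be the sum over all such labeled trees of the
product of the edge weights. Splitting at the first edge of the root gives
\[
t_0(i)=1,\qquad t_{k+1}(i)=\sum_{r=0}^kt_{k-r}(i)\sum_jQ_{ij}^2t_r(j).
\]
Labelings with a repeated label contribute $o(1)$. To see this, sum over the
labels in reverse depth-first order. A free label contributes a factor at
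most $1+o(1)$ by \eqref{eq:walks}, and a label forced to equal an earlier one
contributes at most $(36\mu)^2$. An injectively labeled tree is determined by
its depth-first tour, which is a closed walk of length $2k$ with the same
weight. Therefore $t_k(i)\le(Q^{2k})_{ii}+o(1)\le1+o(1)$.

By \eqref{eq:meanfield} and induction, $t_k(i)=T_k(x_i)+o(1)$ in $L^1(\pi)$,
where the polynomials $T_k$ are defined by
\[
T_0=1,\qquad T_{k+1}(x)=x\sum_{r=0}^kT_{k-r}(x)\,\E T_r(X).
\]
Hence $\E T_k(X)\le1$ for all $k$. The non-negative series
$Y=\sum_kz^kT_k(X)$ thus has a finite mean $m\ge1$, and the recursion gives
$Y=1+mzXY$. So $mzX<1$ almost surely and $\E(1-mzX)^{-1}=m$.
\end{IEEEproof}

\subsection{The lower bound}

We may assume $\kappa>0$. The case $\kappa=0$ then follows by increasing
$\lambda$, because $\Phi(\kappa)\to1$ as $\kappa\to0$. We also pass to a
subsequence along which the probability of connectivity tends to its lower
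limit. Put $\delta=\ell^{-1/2}$, $B(v)=\{w:\varrho(v,w)\le\delta\}$, and
$s_v=|B(v)|$. Call a nonempty set \emph{tight} if its diameter is at most
$\delta$.

\emph{Step 1: with probability $1-o(1)$, at most one component is not tight.}
Form $G^+$ from $G$ by joining all pairs at distance at most $\delta$. By
\eqref{eq:ball}, its degrees are at most $2d$. A component of $G_p$ that is
not tight contains a vertex $v$ and an edge $uw$ with $u\in B(v)$ and
$w\notin B(v)$. Start from $F=\{v,u,w\}$ and write $U=\Gamma(F)$. As long as
$|U|<2n/3$ and $\partial_{1/6}U$ contains a survivor, add that survivor to
$F$. The set $F$ stays inside the component and is connected in $G^+$. If
$|F|=j$, then
\[
|U|\ge u_jd,\qquad\text{where }u_j=1+\delta+\max\{j-3,0\}/6.
\]
If the process stops with $|U|<2n/3$, then all of $\partial_{1/6}U$ is
deleted, and $|\partial_{1/6}U|\ge(1-36\mu^2)|U|$ by
Lemma~\ref{lem:standard}(b). By Lemma~\ref{lem:standard}(c), the probability
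that such a set $F$ exists is at most
\[
\frac nd\sum_{j\ge2}(2e\ell)^je^{-(1-36\mu^2)u_j\ell}
=O(\ell^3e^{-\sqrt\ell})=o(1).
\]
If the process reaches $|U|\ge2n/3$ in two different components, we obtain
two disjoint surviving sets, each connected in $G^+$ and of size at most
$7n/d$. Their neighborhoods share at least $n/3$ vertices, all of them
deleted. The probability of this is at most
\[
\Bigl(\frac nd\sum_{j\le7n/d}(2e\ell)^j\Bigr)^2e^{-\ell n/(3d)}=o(1).
\]

\emph{Step 2: avoiding tight components.} For a tight set $S$, let $E_S$ be
the event that $S$ survives and $\Gamma(S)\setminus S$ is deleted. Then
\[
\P(E_S)=(p/q)^{|S|}q^{|S\cup\Gamma(S)|}\le(p/q)^{|S|}q^{d+1}.
\]
A tight set containing $v$ lies in $B(v)$. Counting each $S$ with weight
$1/|S|$ at each of its vertices, and using $q\log(1/q)\le p$, we get
\begin{equation}\label{eq:Lambda}
\sum_S(p/q)^{|S|}q^{d+1}\le q^{d+1}\sum_v\frac{q^{-s_v}-1}{s_v}
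\le pq^d\sum_v\phi(\ell s_v/d)=:\Lambda.
\end{equation}
By \eqref{eq:ball}, $\ell s_v/d=O(1)$. Hence $\Lambda=O(1)$, and for every $v$
\[
\sum_{S\ni v}\P(E_S)\le pq^{d+1-s_v}=O(1/n).
\]
By \eqref{eq:Lambda}, the sets with $|\Gamma(S)|>2d$ have total probability
at most $q^d\Lambda=o(1)$, and we discard them. If $E_{S'}$ conflicts with
$E_S$ in the sense of Theorem~\ref{thm:prob}(a), then $S'$ meets $\Gamma(S)$.
So the events in conflict with a remaining $E_S$ have total probability
$O(d/n)=o(1)$. Theorem~\ref{thm:prob}(a) thus applies with
$y_S=(1+o(1))\P(E_S)$. Together with Step 1 and $\P(R=\emptyset)=o(1)$, it
yields
\begin{equation}\label{eq:LLL}
\P(G_p\text{ is connected})\ge e^{-\Lambda}-o(1).
\end{equation}

\emph{Step 3: bounding $\Lambda$.} Call $v$ \emph{crowded} if
$s_v\ge\sqrt\delta\,\mu^2d$, and link each crowded $v$ to every member of
$B(v)$. Let the blocks be the connected components of these links on $V$.

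Every block has diameter less than $200\sqrt\delta$. Otherwise, take a path
of links from some $v_0$ to a vertex at least that far away. Each link has
length at most $\delta$ and has a crowded endpoint. So each interval
$[5j\delta,(5j+2)\delta]\subseteq[0,200\sqrt\delta]$, with $j$ an integer,
contains the distance from $v_0$ to some crowded vertex. This gives at least
$40/\sqrt\delta-1$ crowded vertices whose balls $B(\cdot)$ are disjoint and
lie at distance less than $1/6$ from $v_0$. They contain at least
$(40-\sqrt\delta)\mu^2d$ vertices, contradicting \eqref{eq:ball}.

Let $x(v)\le36$ be the size of the block of $v$ divided by $\mu^2d$. Then
$s_v\le\max\{\sqrt\delta,x(v)\}\mu^2d$. Along a further subsequence, $x(v)$
for a uniformly random $v$ converges in law to some $X$. By
Proposition~\ref{prop:AB},
\[
\limsup\Lambda\le\nu\,\E\phi(\kappa X)
=\nu\lim_{z\uparrow1}\E\phi(\kappa zX)\le\nu\Phi(\kappa).
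\]
With \eqref{eq:LLL}, this proves the lower bound.

\subsection{The extremal graphs}

\begin{lem}\label{lem:poisson}
Assume \eqref{eq:regime}. Let $V$ be partitioned into cliques $S_i$, of sizes
$s_i$, such that the vertices of each $S_i$ have the same closed neighborhood
and $\max_iq^{1-s_i}=O(1)$. Suppose that, uniformly in $v$, only $o(1/p)$
non-neighbors $w\ne v$ satisfy $\varrho(v,w)<1/6$. Let $Z$ count the cliques
$S_i$ that have a survivor while $\Gamma(S_i)\setminus S_i$ has none. Then
$\P(Z=0)=e^{-\E Z}+o(1)$.
\end{lem}
\begin{IEEEproof}
Let $E_i$ be the event that $S_i$ is counted, so that $\P(E_i)=O(s_ipq^d)$.
To condition on $E_i$, delete $\Gamma(S_i)\setminus S_i$ and resample $S_i$
conditionally on having a survivor. Fix $v\in S_i$ and let
$c_w=|\Gamma(v)\cap\Gamma(w)|$. If $S_j$ is neither equal nor adjacent to
$S_i$, this operation cannot destroy $E_j$. It creates $E_j$ with probability
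$\P(E_j)(q^{-c_w}-1)$, where $w\in S_j$. The remaining cliques cover $d+1$
vertices, and after the operation only $S_i$ among them is counted. In the
notation of Theorem~\ref{thm:prob}(b),
\[
\E|Z-Z_i|=O(pq^d)\Bigl(d+1+\sum_{w\notin\Gamma(v)\cup\{v\}}(q^{-c_w}-1)\Bigr).
\]
Here $(d+1)pq^d=o(1)$. Each term with $c_w>5d/6$ contributes $O(p)$, and
there are $o(1/p)$ of them. The other terms satisfy
$q^{-c_w}-1\le(c_w\ell/d)e^{5\ell/6}$. Since $\sum_wc_w=d^2$, they contribute
$O(\ell^2e^{-\ell/6})=o(1)$.
\end{IEEEproof}

If $\kappa=0$, then $p\mu^2d\to0$. By \eqref{eq:ball}, the lemma applies to
the partition into single vertices. An isolated survivor therefore exists
with probability $1-e^{-\nu}+o(1)$, which settles this case.

Now let $\kappa>0$. Fix $z\in(0,1)$ and an admissible $X$ with parameter $m$
that takes finitely many values. For $N\to\infty$ put
\[
d=\lceil\log^2N\rceil,\qquad n=N(d+1),\qquad
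\lambda=d\sqrt{\kappa/\log N},\qquad\lambda_0=\sqrt z\,\lambda,
\]
and choose $p\ge1/d$ with $npq^d=\nu$. Then \eqref{eq:regime} holds and
$p\sim\ell/d\to0$.

We split $d+1$ into parts $s_1,\dots,s_D$. For each positive value $x$ of
$X$, take $\lfloor(d+1)\P(X=x)/s\rfloor$ parts of size
$s=\lfloor x\lambda_0^2/d\rfloor$. Complete the sum with parts of size $1$,
and put $x_i=s_id/\lambda_0^2$. Since $\lambda_0^2/d$ has order $\log N$, the
law giving mass $s_i/(d+1)$ to $x_i$ converges to that of $X$. The numbers
$mx_i$ stay bounded away from $1$.

Take a random $N$-lift of $K_D$, as in Theorem~\ref{thm:random}(b). Replace
each vertex over $i$ by a clique of size $s_i$, and each edge by a complete
bipartite graph. The resulting graph $G$ is $d$-regular and has $n$ vertices.

On vectors that sum to zero on every clique, $A$ acts as $-I$. On vectors
that are constant on every clique, it acts in an orthonormal basis as the
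lift with edge weights $w_{ij}=\sqrt{s_is_j}$, plus a diagonal matrix with
entries $s_i-1=o(\lambda)$. Vectors that depend only on $i$ give eigenvalues
of $K_{d+1}$, namely $d$ once and otherwise $-1$. Since $D,\|w\|\le d+1$,
Theorem~\ref{thm:random}(b) shows that with probability $1-o(1)$ all other
eigenvalues have magnitude at most $r_w+o(\lambda)$.

To bound $r_w$, root the covering tree and set
$g_j=1/(\lambda_0(1-mx_j))$. For a parent $u$ over $i$, a child $v$ over $j$,
and any vector $f$,
\[
2\sqrt{s_is_j}\,|f(u)f(v)|\le s_is_jg_jf(u)^2+f(v)^2/g_j.
\]
Admissibility gives $\sum_js_jg_j\le(m+o(1))d/\lambda_0$. Summing over the
edges of the tree, we get
\[
r_w\le\max_i\Bigl(\frac1{g_i}+s_i\sum_js_jg_j\Bigr)
\le\lambda_0\max_i\bigl(1-mx_i+(m+o(1))x_i\bigr)=(1+o(1))\lambda_0.
\]
So $G$ is an $(n,d,\lambda)$-graph with probability $1-o(1)$.

The expected number of copies of $K_{2,3}$ in the lift is at most
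$(DN)^5N^{-6}=o(1)$. Fix a lift that satisfies the spectral bound and has no
such copy. Two non-adjacent vertices of $G$ then have at most
$2\max_is_i=o(d)$ common neighbors, so Lemma~\ref{lem:poisson} applies. Since
$p\lambda_0^2/d\to z\kappa$,
\[
\E Z=N\sum_{i=1}^D(1-q^{s_i})q^{d+1-s_i}\longrightarrow\nu\,\E\phi(z\kappa X).
\]
With probability $1-o(1)$ the survivors are not confined to one clique. Hence
\[
\limsup\P(G_p\text{ is connected})\le\exp\bigl(-\nu\,\E\phi(z\kappa X)\bigr).
\]
Rounding an admissible variable down to a finite grid keeps it admissible, so
$\E\phi(z\kappa X)$ can be made arbitrarily close to $\Phi(\kappa)$. A
diagonal sequence, together with the lower bound, completes the proof of
Theorem~\ref{thm:window}.\hfill$\square$

\appendices
\section{Auxiliary tools and technical lemmas}\label{apx}

\begin{lem}\label{lem:standard}
In (a) and (b), $U$ is a set of vertices of an $(n,d,\mu d)$-graph.
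\begin{enumerate}
\item[(a)] $e(U,V\setminus U)\ge(1-\mu)d|U|(1-|U|/n)$.
\item[(b)] If $|U|\le2n/3$, then at most $36\mu^2|U|$ vertices have more than
$5d/6$ neighbors in $U$.
\item[(c)] A graph with $n$ vertices and degrees at most $D$ has at most
$n(eD)^{j-1}$ connected vertex sets of size $j$.
\item[(d)] Suppose a graph has at least two vertices and degrees at most $D$,
and every set $S$ of at most half its vertices has at least $\alpha|S|$
outgoing edges. Then its algebraic connectivity is at least $\alpha^2/(2D)$.
\end{enumerate}
\end{lem}
Parts (a) and (b) follow from
$\|A\one_U-(d|U|/n)\one\|\le\mu d\,\|\one_U-(|U|/n)\one\|$; see \cite{KS}.
Part (c) is the standard count of rooted subtrees. Part (d) is Cheeger's
inequality \cite{Moh}.

The next bound has the correct exponent as $\beta\to0$, uniformly in $p$.

\begin{lem}\label{lem:binomial}
Let $\beta\in(0,1)$ and $h(\beta)=1-\beta+\beta\log\beta$. Then
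$\P(\mathrm{Bin}(k,p)\le\beta pk)\le q^{h(\beta)k}$.
\end{lem}
\begin{IEEEproof}
Chernoff's inequality gives the bound $e^{-kI(\beta)}$, where
$I(\beta)=\beta p\log\beta+(1-\beta p)\log\frac{1-\beta p}q$. The function
$f=I-h\log(1/q)$ satisfies $f(0)=f(1)=f'(1)=0$, and
$\beta f''(\beta)=p/(1-\beta p)-\log(1/q)$ is increasing. So $f$ is concave
on some interval $[0,\beta_0]$ and convex on $[\beta_0,1]$. It is
non-negative on the second interval, and hence on the first.
\end{IEEEproof}

We use the lopsided local lemma \cite{ES} and the coupling form of the
Stein--Chen bound \cite[Theorem 1.B]{BHJ}.

\begin{thm}\label{thm:prob}
Let $(E_i)$ be a finite family of events, and let $Z$ count those that occur.
\begin{enumerate}
\item[(a)] Suppose that each $E_i$ prescribes the values of some members of a
family of independent bits. Say that two events \emph{conflict} if they
prescribe different values for some bit. If $y_i\in[0,1)$ and
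$\P(E_i)\le y_i\prod_j(1-y_j)$ for each $i$, the product being over the
events in conflict with $E_i$, then $\P(Z=0)\ge\prod_i(1-y_i)$.
\item[(b)] Suppose that $Z_i$ is coupled with $Z$, and that $1+Z_i$ has the
law of $Z$ given $E_i$. Then $|\P(Z=0)-e^{-\E Z}|\le\max_i\E|Z-Z_i|$.
\end{enumerate}
\end{thm}
The hypothesis of \cite{ES} holds in (a) because forcing $E_i$ cannot destroy
an event that does not conflict with it.

Part (a) below combines \cite{CGJ} and \cite{TY}. Part (b) is the
quantitative strong convergence theorem for random permutation matrices in
\cite{CGTV}, applied to a linear polynomial with $D\times D$ coefficients.

\begin{thm}\label{thm:random}
There is an absolute constant $K$ such that the following hold.
\begin{enumerate}
\item[(a)] If $N\ge K$, $3\le d\le N/2$, and $Nd$ is even, then an
$(N,d,K\sqrt d)$-graph exists.
\item[(b)] Let $D\ge3$, and let $w$ be a symmetric matrix of non-negative
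weights on the edges of $K_D$. Let $r_w$ be the norm of the weighted
adjacency operator of the universal covering tree. Form a random $N$-lift on
$[D]\times[N]$ by placing an independent uniform perfect matching, of weight
$w_{ij}$, between each two fibers $\{i\}\times[N]$ and $\{j\}\times[N]$. With
probability at least $1-(D+\|w\|)^K/N$, its weighted adjacency matrix has
norm at most $r_w+1$ on the vectors that sum to zero on every fiber.
\end{enumerate}
\end{thm}

\begin{prop}\label{prop:formulas}
We have $\tau(\mu)=\frac12\bigl(1-\mu+\sqrt{(1-\mu)(1+3\mu)}\bigr)$ for
$\mu\le\frac89$, and $\tau(\mu)\sim4(1-\mu)$ as $\mu\to1$. Moreover,
$\Phi(\kappa)=\phi(\kappa/4)$ for $\kappa\le2$, and
$\log\Phi(\kappa)\sim\kappa$ as $\kappa\to\infty$.
\end{prop}
\begin{IEEEproof}
Put $\alpha=1-\mu$ and $g(x)=x^2(1-x)/(\mu(x-\alpha))$. The derivative of $g$
has the sign of $-2x^2+(1+3\alpha)x-2\alpha$, whose discriminant is
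$(1-\alpha)(1-9\alpha)$. For $\alpha\ge\frac19$ the function $g$ thus
decreases from $\infty$ to $0$, and $\tau$ is the root of $g(x)=x$. This is
the stated formula. As $\alpha\to0$, the choice $x=2\alpha$ gives
$\tau\le(4+o(1))\alpha$. The minimizer has $x\le\tau\to0$, so
$x^2\ge4\alpha(x-\alpha)$ gives the reverse bound.

Since $\phi(t)=\int_0^1e^{tu}\,du$, we have $0<\phi''\le\phi'$. For
$\kappa\le2$ and $m\ge1$ it follows that
$y\mapsto\phi\bigl(\frac\kappa m(1-\frac1y)\bigr)$ is increasing and concave
on $[1,\infty)$. For admissible $X$, Jensen's inequality applied to
$(1-mX)^{-1}$ gives
\[
\E\phi(\kappa X)\le\phi\bigl(\kappa(m-1)/m^2\bigr)\le\phi(\kappa/4).
\]
Finally, let $0<x<1$ and $1<m<1/x$. A variable that equals $x$ with a small
enough positive probability, and $0$ otherwise, is admissible. Hence
$\log\Phi(\kappa)\ge(x-o(1))\kappa$, while
$\Phi(\kappa)\le\phi(\kappa)\le e^\kappa$.
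\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{ABMOZ} A.~Abiad, B.~Brimkov, X.~Mart\'inez-Rivera, S.~O, and
J.~Zhang. Spectral bounds for the connectivity of regular graphs with given
order. arXiv:1703.02748, 2017.

\bibitem{BRT} S.~Bahmani, J.~Romberg, and P.~Tetali. Algebraic connectivity
under site percolation in finite weighted graphs. arXiv:1612.05986, 2016.

\bibitem{BHJ} A.~D. Barbour, L.~Holst, and S.~Janson. \emph{Poisson
Approximation}. Oxford University Press, 1992.

\bibitem{BSK} S.~Ben-Shimon and M.~Krivelevich. Vertex percolation on
expander graphs. \emph{European J. Combin.}, 30(2):339--350, 2009.

\bibitem{CGGHK} K.~Censor-Hillel, M.~Ghaffari, G.~Giakkoupis, B.~Haeupler,
and F.~Kuhn. Tight bounds on vertex connectivity under sampling. \emph{ACM
Trans. Algorithms}, 13(2), 2017.

\bibitem{CGTV} C.-F. Chen, J.~Garza-Vargas, J.~A. Tropp, and R.~van Handel.
A new approach to strong convergence. arXiv:2405.16026, 2024.

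\bibitem{CHS} M.~Christoph, Z.~Hunter, and B.~Sudakov. Thinning and
sprinkling: from robust sampling to almost Hamiltonicity. arXiv:2609.30165,
2026.

\bibitem{CGJ} N.~Cook, L.~Goldstein, and T.~Johnson. Size biased couplings
and the spectral gap for random regular graphs. \emph{Ann. Probab.},
46(1):72--125, 2018.

\bibitem{DK} S.~Diskin and M.~Krivelevich. Site percolation on pseudo-random
graphs. arXiv:2107.13326, 2021.

\bibitem{DLKM} S.~Diskin, L.~Lichev, M.~Krivelevich, and I.~Markbreit. Long
induced cycles in pseudorandom graphs. arXiv:2609.06176, 2026.

\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi. On random graphs I. \emph{Publ.
Math. Debrecen}, 6:290--297, 1959.

\bibitem{ES} P.~Erd\H{o}s and J.~Spencer. Lopsided Lov\'asz local lemma and
Latin transversals. \emph{Discrete Appl. Math.}, 30:151--154, 1991.

\bibitem{FHMV} A.~Ferber, J.~Han, D.~Mao, and R.~Vershynin. Hamiltonicity of
sparse pseudorandom graphs. arXiv:2402.06177, 2024.

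\bibitem{GHW} C.~Greenhill, F.~B. Holt, and N.~Wormald. Expansion properties
of a random regular graph after random vertex deletions. \emph{European J.
Combin.}, 29(5):1139--1150, 2008.

\bibitem{Kah} N.~Kahale. Eigenvalues and expansion of regular graphs.
\emph{J. ACM}, 42(5):1091--1106, 1995.

\bibitem{Kri} M.~Krivelevich. The phase transition in site percolation on
pseudo-random graphs. \emph{Electron. J. Combin.}, 23(1), 2016.

\bibitem{KS} M.~Krivelevich and B.~Sudakov. Pseudo-random graphs. In
\emph{More Sets, Graphs and Numbers}, pages 199--262. Springer, 2006.

\bibitem{Moh} B.~Mohar. Isoperimetric numbers of graphs. \emph{J. Combin.
Theory Ser. B}, 47(3):274--291, 1989.

\bibitem{Nil} A.~Nilli. On the second eigenvalue of a graph. \emph{Discrete
Math.}, 91(2):207--210, 1991.

\bibitem{OS} S.~O and L.~Sui. Second largest eigenvalue thresholds for the
vertex-connectivity of regular graphs. arXiv:2610.33064, 2026.

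\bibitem{Sap} A.~A. Sapozhenko. On the number of connected subsets with given
cardinality of the boundary in bipartite graphs. \emph{Metody Diskret.
Analiz.}, 45:42--70, 1987.

\bibitem{TY} K.~Tikhomirov and P.~Youssef. The spectral gap of dense random
regular graphs. \emph{Ann. Probab.}, 47(1):362--419, 2019.

\end{thebibliography}
\end{document}
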